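\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{A Short Proof of the Near-Optimality of Dual Ascent\\ for Dynamic Cache Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caches in a content delivery network must be managed before the user demands are known. Thomdapu, Katiyar, and Rajawat proposed a dual ascent algorithm for a relaxed form of this problem. Their main theorem assumes strongly convex costs with Lipschitz derivatives, demands that never exceed the total link capacity, and a prescribed initialization. It states that after $T$ slots with a step size $\mu$ below the strong convexity parameter, the feasibility and stationarity residuals are $\mathcal{O}(1/(\mu T))$ and $\mathcal{O}(1/\sqrt{T})$. We give a short, self-contained proof with explicit constants. The idea is to regard idle capacity as one more file. The upper and lower bounds on the dual iterates then become the same statement, and one induction proves it. The argument covers every positive step size, including a part of the stated range in which the key lemma of the original proof is false.
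\end{abstract}

\section{Introduction}
A content delivery network (CDN) keeps popular files on cache servers close to its users and serves the remaining requests from a root server. Popularity changes with time and rarely follows a known distribution. Placement algorithms whose guarantees hold for each individual demand sequence are therefore of particular interest.

Thomdapu, Katiyar, and Rajawat \cite{tkr} developed such an algorithm. It keeps a price for each file, chooses anticipated flows from the current prices, and corrects the prices once the demands are seen. Their main result \cite[Theorem~1]{tkr} says that the flows approximately satisfy the Karush--Kuhn--Tucker (KKT) conditions of an offline flow problem. The difficulty lies in showing that the prices stay bounded. The prices are not projected onto any set, and the demands may exhaust the capacity in every slot. The original proof first derives a water-filling formula for the flows. It then bounds each price from below by an induction with two cases, and bounds the sum of the prices from above by another induction with four cases.

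\subsection{Contributions}
This work proves the same theorem, under the same assumptions on costs, demands, and initialization, without solving for the flows. We add a fictitious file whose flow is the idle capacity and whose price is a constant minus the sum of the real prices. It obeys the same recursion as the real files, and the upper bound on the sum becomes a lower bound on its price. One observation then handles all files at once: a price can fall only when its file receives flow, and a file receives flow only when its price is above a threshold. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:thm}. The only outside result it uses is the KKT theorem for linear constraints.

The proof also closes a gap. The lower bound in \cite[Lemma~2]{tkr} can fail for the larger step sizes that the theorem allows, as an example in Sec.~\ref{sec:step} shows. Our argument applies to every step size, so the theorem is true as stated.

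\subsection{Related work}
The model, the algorithm, and the theorem are due to \cite{tkr}, and all our references are to the arXiv version. We also retain two ideas from that paper: confining the prices by individual lower bounds together with a bound on their sum, and deducing both residual estimates from this confinement. We are not aware of another proof of the theorem.

Guarantees that hold on every sample path are familiar in network scheduling \cite{neely} and in online allocation by dual descent \cite{blm}. The telescoping step that turns bounded iterates into a small average gradient is standard, and is studied in general form in \cite[Proposition~2]{ajt}. That step takes boundedness as its input, which is the property to be established here.

The closest relative of our induction comes from the chairman assignment problem \cite{tijdeman}. For the greedy rule in that problem, Coppersmith et al.\ \cite{cnptw} bound each candidate's score from below by noting that it falls only when the candidate is elected, and that an elected candidate has a high score; see also \cite[Theorem~3.1]{cjo}. Boundedness for general polytopes is proved in \cite{adler}. These results concern rules that select a vertex of a polytope, so they do not directly cover the fractional flows considered here. Our contribution is to notice that a slack coordinate, itself a standard device, brings the algorithm of \cite{tkr} within reach of the same elementary induction. The example in Sec.~\ref{sec:step} adapts the harmonic construction of \cite{tijdeman}; see also \cite[Example~2.7]{cjo}.

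Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:dual} describes the algorithm and states the results, and Sec.~\ref{sec:conc} concludes. The proofs are collected in the appendices.

\noindent\textbf{Notation:} Bold letters denote vectors and matrices, and $[z]_+:=\max\{z,0\}$. The index $i$ runs over the caches $1,\ldots,N$, and the index $f$ always runs over the real files $1,\ldots,F$.

\section{System Model and Problem Formulation}\label{sec:model}
This section recalls the part of the model of \cite{tkr} that enters the theorem.

\subsection{Network setup}
Time is slotted. The users of cache $i$ can receive at most $C_i^c>0$ bits per slot from the cache and at most $C_i^r>0$ bits per slot from the root server. We write $C_i:=C_i^c+C_i^r$. Their demand for file $f$ in slot $t$ is $d_{if}(t)\geq 0$, and no statistical model is assumed for it.

\subsection{Content placement problem}
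Let $x_{if}(t)$ and $y_{if}(t)$ be the anticipated flows of file $f$ from the cache and from the root server, collected in the matrices $\X(t)$ and $\Y(t)$. Given convex costs $\chi_i$ and $\varphi_i$, the relaxed placement problem asks that the flows match the demands on average:
\begin{subequations}\label{prob}
\begin{align}
\min_{\{\X(t),\Y(t)\geq 0\}}\quad&\frac1T\sum_{t=1}^T\sum_{i,f}\big[\chi_i(x_{if}(t))+\varphi_i(y_{if}(t))\big]\\
\text{s. t.}\quad&\sum_f x_{if}(t)\leq C_i^c,\qquad \sum_f y_{if}(t)\leq C_i^r&&\forall\, i,t\label{cap}\\
&\frac1T\sum_{t=1}^T\big(x_{if}(t)+y_{if}(t)-d_{if}(t)\big)=0&&\forall\, i,f.\label{avg}
\end{align}
\end{subequations}
In \cite{tkr}, the flows are afterwards rounded to storage decisions by heuristics, which play no part in the theorem.

\section{Content Placement via Dual Ascent}\label{sec:dual}
We first describe the updates, then state the guarantees, and finally discuss the role of the step size.

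\subsection{Incremental dual ascent}
The algorithm keeps a price $\lambda_{if}(t)$ for each constraint in \eqref{avg}. With step size $\mu>0$, cache $i$ computes, for $t=0,1,\ldots$,
\begin{subequations}\label{alg}
\begin{align}
\{\hat x_{if}(t)\}_f&=\arg\min_{\{x_f\geq0\}}\ \sum_f\big[\chi_i(x_f)-\lambda_{if}(t)x_f\big]\quad\text{s. t. }\sum_f x_f\leq C_i^c,\label{xup}\\
\{\hat y_{if}(t)\}_f&=\arg\min_{\{y_f\geq0\}}\ \sum_f\big[\varphi_i(y_f)-\lambda_{if}(t)y_f\big]\quad\text{s. t. }\sum_f y_f\leq C_i^r,\label{yup}\\
\lambda_{if}(t+1)&=\lambda_{if}(t)-\mu\big(\hat x_{if}(t)+\hat y_{if}(t)-d_{if}(t)\big).\label{lup}
\end{align}
\end{subequations}
The costs will be convex and continuously differentiable, and the constraints are linear. The KKT conditions are therefore necessary and sufficient for \eqref{xup} and \eqref{yup} \cite[Sec.~5.5.3]{bv}. Namely, there are non-negative multipliers $\hat\alpha_i(t),\hat\beta_i(t)$ for the two capacity constraints and $\hat\xi_{if}(t),\hat\zeta_{if}(t)$ for the sign constraints, each equal to zero when its constraint is slack, such that
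\begin{equation}\label{kkt}
\lambda_{if}(t)=\chi_i'(\hat x_{if}(t))+\hat\alpha_i(t)-\hat\xi_{if}(t)
=\varphi_i'(\hat y_{if}(t))+\hat\beta_i(t)-\hat\zeta_{if}(t).
\end{equation}

\subsection{Near-optimality of the updates}
The assumptions are those of \cite{tkr}.
\begin{enumerate}
\item[\textbf{A1.}] For all $i$ and $t$, we have $\sum_f d_{if}(t)\leq C_i$.
\item[\textbf{A2.}] The costs are differentiable, and there are positive constants $m_\chi,m_\varphi,L_\chi,L_\varphi$ such that, whenever $0\leq x_2\leq x_1\leq C_i^c$ and $0\leq y_2\leq y_1\leq C_i^r$,
\begin{align*}
m_\chi(x_1-x_2)&\leq\chi_i'(x_1)-\chi_i'(x_2)\leq L_\chi(x_1-x_2),\\
m_\varphi(y_1-y_2)&\leq\varphi_i'(y_1)-\varphi_i'(y_2)\leq L_\varphi(y_1-y_2).
\end{align*}
\end{enumerate}
Put $m:=\min\{m_\chi,m_\varphi\}$ and $L:=\max\{L_\chi,L_\varphi\}$. Let $a_i$ and $b_i$ be the smaller and the larger of $\chi_i'(0)$ and $\varphi_i'(0)$. As in \cite{tkr}, the initial prices satisfy
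\begin{equation}\label{init}
\lambda_{if}(0)\geq a_i,\qquad \sum_f\lambda_{if}(0)\leq\Delta_i:=LC_i+Fb_i.
\end{equation}
Our bounds are expressed through
\begin{equation*}
\kappa:=\Big(\frac1{m_\chi}+\frac1{m_\varphi}\Big)^{-1},\qquad
\delta_i:=[\mu-\kappa]_+\,C_i,\qquad
R_i:=\Delta_i-Fa_i+(F+1)\delta_i.
\end{equation*}
Note that $m/2\leq\kappa<m\leq L$. The following lemma shows that the prices never violate \eqref{init} by more than $\delta_i$. Its proof is in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:bound}
Under (\textbf{A1})--(\textbf{A2}) and \eqref{init}, and for any $\mu>0$, the iterates of \eqref{alg} satisfy
\begin{equation*}
\lambda_{if}(t)\geq a_i-\delta_i,\qquad \sum_f\lambda_{if}(t)\leq\Delta_i+\delta_i\qquad\text{for all $i$, $f$, and $t\geq0$.}
\end{equation*}
\end{lemma}

To state the theorem, let $\Z$ collect the flows and the multipliers of the inequality constraints of \eqref{prob} over $t=1,\ldots,T$, and let $\boldsymbol\nu$ collect the multipliers of \eqref{avg}. With the argument $t$ suppressed, the Lagrangian is
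\begin{align*}
L_T(\Z,\boldsymbol\nu)=\frac1T\sum_{t=1}^T\sum_i\Big\{&\sum_f\big[\chi_i(x_{if})+\varphi_i(y_{if})-\xi_{if}x_{if}-\zeta_{if}y_{if}-\nu_{if}(x_{if}+y_{if}-d_{if})\big]\\
&+\alpha_i\Big(\sum_f x_{if}-C_i^c\Big)+\beta_i\Big(\sum_f y_{if}-C_i^r\Big)\Big\}.
\end{align*}
Let $\hat\Z$ consist of the flows and multipliers in \eqref{kkt}, and let $\bar\lambda_{if}:=\frac1T\sum_{t=1}^T\lambda_{if}(t)$. By construction, $\hat\Z$ satisfies the inequality constraints of \eqref{prob}, dual feasibility, and complementary slackness exactly. The theorem bounds the residuals of the two remaining KKT conditions.

\begin{theorem}\label{thm}
Under (\textbf{A1})--(\textbf{A2}) and \eqref{init}, and for any $\mu>0$ and $T\geq1$, the iterates of \eqref{alg} satisfy
\begin{align}
\Big|\frac1T\sum_{t=0}^{T-1}\big(\hat x_{if}(t)+\hat y_{if}(t)-d_{if}(t)\big)\Big|&\leq\frac{R_i}{\mu T}\qquad\forall\, i,f,\label{feas}\\
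\big\|\nabla_{\{\X(t),\Y(t)\}_{t=1}^T}L_T(\hat\Z,\bar{\boldsymbol\lambda})\big\|_2&\leq\Big(\frac2T\sum_iR_i^2\Big)^{1/2}.\label{stat}
\end{align}
In particular, for $0<\mu<m$ the two residuals are $\mathcal{O}(1/(\mu T))$ and $\mathcal{O}(1/\sqrt T)$, with constants that do not depend on $\mu$, $T$, or the demands.
\end{theorem}

The proof is in Appendix~\ref{app:thm}. The last sentence of Theorem~\ref{thm} is \cite[Theorem~1]{tkr}. As in that paper, near-optimality refers to these KKT residuals, and no bound on the gap in the objective value is asserted.

\subsection{Step size and constants}\label{sec:step}
The proof in \cite{tkr} arrives at the bounds $\Delta/(\mu T)$ and $2\sqrt{NF}\Delta/\sqrt T$, where we read $\Delta$ as $\max_i\Delta_i$. When $\mu\leq\kappa$, we have $\delta_i=0$, and Lemma~\ref{lem:bound} gives exactly the conclusion of \cite[Lemma~2]{tkr}. If the costs are also non-decreasing, then $R_i\leq\Delta$. In that case \eqref{feas} is at least as good as the first bound, and \eqref{stat} improves the second by a factor of at least $\sqrt{2F}$.

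When $\kappa<\mu<m$, our constant contains the additional term $(F+1)\delta_i$. In \cite[Lemma~2]{tkr}, the bound $\lambda_{if}(t)\geq a_i$ is claimed for this range too. However, Case~1 of its proof bounds a sum of two terms, each at most $(\lambda_{if}(t)-a_i)/m$, by a single copy of that quantity. The next lemma shows that the claim itself fails. It is proved in Appendix~\ref{app:example} and is not used in the proof of Theorem~\ref{thm}.

\begin{lemma}\label{lem:example}
Let $N=1$, $F\geq2$, $\chi(z)=\varphi(z)=z^2/2$, $C^c=C^r=1$, and $1/2<\mu<1$, so that $m=L=1$, $a=0$, $\Delta=2$, and $\delta=2\mu-1>0$. There are initial prices satisfying \eqref{init} and demands satisfying (\textbf{A1}) for which $\lambda_1(1)=-\delta$, and for which the left side of \eqref{feas}, at $f=F$ and $T=F-1$, equals
\begin{equation*}
\frac1{\mu T}\Big(1+\delta\sum_{k=1}^{F-1}\frac1k\Big).
\end{equation*}
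\end{lemma}

Thus the lower bound of Lemma~\ref{lem:bound} is attained. Moreover, the constant $\Delta$ is not valid in \eqref{feas} over the whole range $\mu<m$: in this example, any valid constant must grow with $F$.

\section{Conclusion and future scope}\label{sec:conc}
Once idle capacity is counted as a file, the near-optimality theorem of \cite{tkr} follows from one threshold property and one induction, with explicit constants for every step size. For $\mu>\kappa$, our correction to the constant is linear in $F$, while Lemma~\ref{lem:example} forces only logarithmic growth. We have not tried to close this gap. The known logarithmic bound for chairman assignment \cite{cnptw} suggests where to look.

\appendices
\section{Proof of Lemma \ref{lem:bound}}\label{app:lemma}
Fix a cache and drop the index $i$. The argument $t$ is also omitted when it is fixed. For each real file, let $u_f:=\hat x_f+\hat y_f$ and $q_f:=\lambda_f-a$. Introduce a fictitious file $0$ by
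\begin{equation*}
u_0:=C-\sum_f u_f,\qquad d_0:=C-\sum_f d_f,\qquad q_0:=\Delta-\sum_f\lambda_f.
\end{equation*}
For every $j\in\{0,1,\ldots,F\}$, we have $0\leq u_j\leq C$ by the constraints in \eqref{xup}--\eqref{yup}, $d_j\geq0$ by (\textbf{A1}), and $q_j(0)\geq0$ by \eqref{init}. The update \eqref{lup}, summed over $f$ in the case $j=0$, reads
\begin{equation}\label{rec}
q_j(t+1)=q_j(t)-\mu u_j(t)+\mu d_j(t).
\end{equation}
The lemma asserts precisely that $q_j(t)\geq-\delta$ for all $j$ and $t$. We first check the threshold property
\begin{equation}\label{key}
u_j>0\quad\Longrightarrow\quad q_j\geq\kappa u_j.
\end{equation}

\emph{Real files.} If $\hat x_f>0$, then $\hat\xi_f=0$, so \eqref{kkt} and (\textbf{A2}) give $\lambda_f\geq\chi'(\hat x_f)\geq a+m_\chi\hat x_f$. Hence $\hat x_f\leq[q_f]_+/m_\chi$ always holds, and likewise $\hat y_f\leq[q_f]_+/m_\varphi$. Adding these gives $\kappa u_f\leq[q_f]_+$, which implies \eqref{key}.

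\emph{File $0$.} If $u_0>0$, one of the two capacity constraints is slack, say that of \eqref{xup}; the other case is symmetric. Then $\hat\alpha=0$, so \eqref{kkt} and (\textbf{A2}) give $\lambda_f\leq\chi'(\hat x_f)\leq b+Lu_f$ for every $f$. Summing gives $\sum_f\lambda_f\leq Fb+L(C-u_0)=\Delta-Lu_0$, that is, $q_0\geq Lu_0\geq\kappa u_0$.

Now induct on $t$, starting from $q_j(0)\geq0$. If $u_j(t)=0$, then \eqref{rec} gives $q_j(t+1)\geq q_j(t)\geq-\delta$. Otherwise, \eqref{rec} and \eqref{key} give $q_j(t+1)\geq(\kappa-\mu)u_j(t)\geq-\delta$. \hfill$\square$

\section{Proof of Theorem \ref{thm}}\label{app:thm}
Let $v_{if}(t):=\lambda_{if}(t)-a_i+\delta_i$. By Lemma~\ref{lem:bound}, the vector $\bv_i(t)\in\mathbb{R}^F$ has non-negative entries whose sum is at most $R_i$. Hence each entry lies in $[0,R_i]$, and $\|\bv_i(t)\|_2\leq R_i$. Summing \eqref{lup} over $t$ gives
\begin{equation*}
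\mu\sum_{t=0}^{T-1}\big(\hat x_{if}(t)+\hat y_{if}(t)-d_{if}(t)\big)=v_{if}(0)-v_{if}(T)\in[-R_i,R_i],
\end{equation*}
which is \eqref{feas}. By \eqref{kkt}, the partial derivatives of $L_T$ with respect to $x_{if}(t)$ and $y_{if}(t)$ at $(\hat\Z,\bar{\boldsymbol\lambda})$ both equal $(\lambda_{if}(t)-\bar\lambda_{if})/T$. Let $\bar\bv_i$ be the mean of $\bv_i(1),\ldots,\bv_i(T)$. Since subtracting the mean cannot increase a sum of squares, the squared norm of the gradient is
\begin{equation*}
\frac2{T^2}\sum_i\sum_{t=1}^T\|\bv_i(t)-\bar\bv_i\|_2^2\leq\frac2{T^2}\sum_i\sum_{t=1}^T\|\bv_i(t)\|_2^2\leq\frac2T\sum_iR_i^2,
\end{equation*}
which is \eqref{stat}. Finally, $\mu<m$ implies $\delta_i\leq mC_i/2$, so $R_i$ is bounded independently of $\mu$, $T$, and the demands. \hfill$\square$

\section{Proof of Lemma \ref{lem:example}}\label{app:example}
Take $\boldsymbol\lambda(0)=(1,0,\ldots,0)$. For $0\leq t\leq F-2$, define the demands by
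\begin{equation*}
\mu d_f(t)=\begin{cases}0,&f\leq t+1,\\ 1+\delta/(F-1-t),&f=t+2,\\ \delta/(F-1-t),&f>t+2,\end{cases}
\end{equation*}
and let all later demands be zero. In each of these slots the total demand is $(1+\delta)/\mu=2$, so (\textbf{A1}) holds. Put $h_t:=\delta\sum_{k=F-t}^{F-1}1/k$, with $h_0=0$. We claim that, for $0\leq t\leq F-1$,
\begin{equation*}
\lambda_f(t)\leq h_t\ \ (f\leq t),\qquad \lambda_{t+1}(t)=h_t+1,\qquad \lambda_f(t)=h_t\ \ (f\geq t+2).
\end{equation*}
This is true at $t=0$. Suppose it holds at some $t\leq F-2$. Assigning the whole capacity of both links to file $t+1$ satisfies the KKT conditions, with $\hat\alpha=\hat\beta=h_t$ and $\hat\xi_f=\hat\zeta_f=[h_t-\lambda_f(t)]_+$. By strict convexity, these are the flows chosen by \eqref{alg}. The price of file $t+1$ therefore falls to $h_t+1-2\mu=h_t-\delta$, and every other price rises by $\mu d_f(t)$. Since $h_{t+1}=h_t+\delta/(F-1-t)$, the claim holds at $t+1$.

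In particular, $\lambda_1(1)=-\delta$ and $\lambda_F(F-1)-\lambda_F(0)=1+h_{F-1}$. Summing \eqref{lup} over $t=0,\ldots,F-2$ gives the stated residual. \hfill$\square$

\end{document}
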